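# The cost of the filter in a bundle filter method for convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the worst-case number of serious steps of Fletcher and Leyffer's bundle filter method on feasible convex problems over a polytope, with cuts retained during null steps. Let the constraint violation be at least a convex function $\varphi$ of the distance to the feasible set, and put $J(\epsilon)=\int_\epsilon^1 dt/\varphi(t)$. Without any constraint qualification, accuracy $\epsilon$ is reached with $O(J)$ filter entries and $O(J^2)$ serious steps, up to a constant rescaling of $\epsilon$. For every $\varphi$ of small enough slope, a single problem in 15 variables attains both orders when inactive cuts are discarded. In particular, convergence need not be linear even under Slater's condition. One further acceptance test reduces the number of serious steps to $O(\log(1/\varphi(\epsilon)))$.

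**Keywords:** Nonsmooth optimization, bundle method, filter method, error bound, complexity.

## 1 Introduction

The bundle filter method of Fletcher and Leyffer [5] solves

$$(P)\qquad \text{minimize } f(\mathbf x)\quad\text{subject to } c(\mathbf x)\le 0,\ \ \mathbf x\in X$$

by a sequence of trust-region linear programs (LPs). A filter [6] takes the place of a penalty function, so no penalty parameter has to be estimated. This paper asks whether the method nevertheless pays for that parameter, and what happens when no finite penalty parameter is exact. Our assumptions are as follows.

**A1** $X\subset\mathbb R^n$ is a polytope, and $\Omega=\{\mathbf x\in X\mid c(\mathbf x)\le0\}$ is not empty.

**A2** $f,c:\mathbb R^n\to\mathbb R$ are convex. An oracle returns their values and one subgradient of each.

**A3** In the trust-region norm, $X$ has diameter at most 1, and $f$ and $c$ have Lipschitz constant at most 1 on $X$.

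A3 is only a normalization. The method is unchanged if $f$ and $c$ are multiplied by a common factor, or if $\mathbf x$ and the radii are rescaled together. Let $f^*$ be the optimal value, and for $\mathbf x\in X$ put

$$h=\max\{0,c\},\qquad r=\operatorname{dist}(\cdot,\Omega),\qquad v=f-f^*,\qquad e=\max\{|v|,r\}.$$

Then $h\le r\le1$ and $-r\le v\le1$. We write $N(\epsilon)$ for the index of the first serious iterate with error $e\le\epsilon$.

A *growth function* for $(P)$ is a convex function $\varphi$ on $[0,\infty)$ with $\varphi(0)=0$ and $0<\varphi(t)\le t$ for $t>0$, such that

$$h(\mathbf x)\ge\varphi(r(\mathbf x)),\qquad\forall\,\mathbf x\in X. \tag{1.1}$$

One always exists. Indeed, $m(u)=\min(\{1\}\cup\{h(\mathbf x)\mid r(\mathbf x)\ge u\})$ is positive and nondecreasing for $u>0$, and $\varphi(t)=\int_0^t m$ will serve. Define

$$J(\epsilon)=\int_\epsilon^1\frac{dt}{\varphi(t)}\quad(0<\epsilon<1),\qquad J(\epsilon)=0\quad(\epsilon\ge1).$$

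We show that the worst-case size of the filter has order $J$, and that the worst-case value of $N$ has order $J^2$. The lower bounds require the slope of $\varphi$ to be at most a constant $\mu$ fixed by the parameters of the algorithm. Two cases are of particular interest.

| growth function | filter entries | serious steps |
|---|---|---|
| $t/\kappa$ | $\kappa\log(1/\epsilon)$ | $\kappa^2\log^2(1/\epsilon)$ |
| const $\cdot\,t^p$ on $[0,1]$, $p>1$ | $\epsilon^{1-p}$ | $\epsilon^{2-2p}$ |

The first case includes Slater's condition, and here $\min_X(f+\kappa h)=f^*$. Thus the cost can be quadratic in the penalty parameter that the filter avoids. The upper bounds do not count null steps or the work inside a restoration phase. The examples contain neither, so the lower bounds also apply to the number of LPs.

The analysis in [5] gives no rate, and its conclusion concerns nonsmooth Fritz-John (NSFJ) points. If $c\ge0$, as when $c$ measures the infeasibility of a Benders subproblem, every feasible point is an NSFJ point. Our bounds give convergence of a subsequence to true solutions in this case too.

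Karas, Ribeiro, Sagastizábal and Solodov [8] prove convergence of a proximal bundle-filter method under Slater's condition. Dimou [3] obtains an $O(1/\epsilon)$ bound on the outer iterations of a filter method for mixed-integer linear programming. Rates are known for bundle methods without a filter, such as level methods [10] and the proximal method [2]. Integrals like $J$ occur in the analysis of projection methods under general error bounds [12]. We know of no earlier matching bounds for a filter method in terms of the growth of the constraint.

Section 2 states the algorithm, and Section 3 proves the upper bounds. Section 4 shows that they are attained. It also shows that the order $\epsilon^{2-2p}$ persists when all cuts are kept, if the dimension may depend on $\epsilon$. Section 5 gives a safeguard that makes the number of serious steps logarithmic in $1/\varphi$.

## 2 The bundle-filter method

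### 2.1 The bundle and the filter

A *cut* is the linearization of $f$ or $c$ given by the oracle. At the serious iterate $\mathbf x^{(k)}$ the method solves

$$LP\quad\left\{\begin{array}{ll}\text{minimize}&\eta\\ \text{subject to}&\eta\ge\hat f(\mathbf x)\ \text{ for all cuts }\hat f\text{ in the bundle for }f\\ &0\ge\hat c(\mathbf x)\ \text{ for all cuts }\hat c\text{ in the bundle for }c\\ &\mathbf x\in X,\quad\|\mathbf x-\mathbf x^{(k)}\|\le\rho.\end{array}\right.$$

The bundles always contain the cuts at $\mathbf x^{(k)}$. For a solution $(\eta,\mathbf x^+)$, put $\Delta l=f^{(k)}-\eta$ and $\Delta f=f^{(k)}-f^+$.

The filter is a list of pairs, initially empty. The point $\mathbf x^+$ is *acceptable* to a pair $(h^{(j)},f^{(j)})$ if

$$h^+\le\beta h^{(j)}\quad\text{or}\quad f^+\le f^{(j)}-\gamma h^+, \tag{2.1}$$

and it is acceptable to the filter if this holds for every entry. Dominated entries may be deleted, since their conditions (2.1) are implied by the others. Let $\tau$ be the least $h$-value in the filter, or $\infty$ if the filter is empty.

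The constants satisfy $0<\gamma<\beta<1$, $\delta>0$, $\sigma_1,\sigma_2>0$, $\sigma_1+\sigma_2\le1$ and $0<\rho_0\le1$. We put $\theta=\rho_0/2$.

### 2.2 The algorithm

The following statement is based on the description in [5, Section 3]. Iteration $k$ starts with some $\rho\ge\rho_0$.

1. If the LP is incompatible, add $(h^{(k)},f^{(k)})$ to the filter. A restoration phase returns some $\mathbf x^{(k+1)}\in X$ acceptable to the filter, and the iteration ends. It is of *h-type*.
2. Otherwise solve the LP. If $h^{(k)}=0$ and $\Delta l=0$, stop.
3. Accept $\mathbf x^+$ if it is acceptable to the filter and either $\Delta l<\delta h^{(k)}$ or $\Delta f\ge\sigma_1\Delta l$. The iteration then ends with $\mathbf x^{(k+1)}=\mathbf x^+$. It is of *f-type* if $\Delta l\ge\delta h^{(k)}$. Otherwise it is of *h-type*, and $(h^{(k)},f^{(k)})$ is added to the filter.
4. If $\mathbf x^+$ is rejected and $f^+\ge\eta+\sigma_2\Delta l$ or $c^+\ge\beta\tau$, take a *null step*: add the cuts at $\mathbf x^+$ and reset $\rho\ge\rho_0$. If it is rejected and neither inequality holds, halve $\rho$. In both cases return to 1.

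We allow cuts to be removed only between iterations. When $\Delta l<\delta h^{(k)}$, one may also require $\mathbf x^+$ to be acceptable to $(h^{(k)},f^{(k)})$. All our results hold with or without this extra test. In either case,

$$\mathbf x^{(k)}\text{ is acceptable to the pair of every h-type iteration }j\le k-2. \tag{2.2}$$

If $h^{(k)}=0$, then $\mathbf x^{(k)}$ is feasible in the LP and $\Delta l\ge0$. Hence h-type iterations have $h^{(k)}>0$, and $\tau>0$ throughout.

The first lemma adapts a standard estimate for trust-region cutting plane methods (see [11]) to an infeasible centre.

**Lemma 2.1** *If $r^{(k)}\le\theta$ and $\rho\ge\rho_0$, then the LP is compatible and $\Delta l\ge\theta v^{(k)}-r^{(k)}$.*

**Proof.** Let $\mathbf y\in\Omega$ be nearest to $\mathbf x^{(k)}$, and let $\mathbf x^*$ solve $(P)$. The point $\mathbf y+\theta(\mathbf x^*-\mathbf y)$ lies in $\Omega$, within distance $2\theta=\rho_0$ of $\mathbf x^{(k)}$. Cuts are minorants, so this point is feasible in the LP and $\eta\le(1-\theta)(f^{(k)}+r^{(k)})+\theta f^*$. □

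**Lemma 2.2** *(a) An f-type step is always computed with $\rho\ge\rho_0$. Every h-type iteration contains an LP with $\rho\ge\rho_0$ that is incompatible or has $\Delta l<\delta h^{(k)}$.*

*(b) If the algorithm stops in iteration $k$, or if that iteration never ends, then $\mathbf x^{(k)}$ solves $(P)$.*

**Proof.** (a) Suppose that $\Delta l\ge\delta h^{(k)}$ and that both inequalities in Step 4 fail. Then $h^+<\beta\tau$ and $\Delta f>(1-\sigma_2)\Delta l\ge\sigma_1\Delta l$, so $\mathbf x^+$ is accepted. Hence $\rho$ is halved only when $\Delta l<\delta h^{(k)}$. Halving $\rho$ cannot increase $\Delta l$, and (a) follows.

(b) If $h^{(k)}=0$, the radius is never halved. Lemma 2.1 then shows that a stop occurs only at a solution. If $h^{(k)}>0$, the cut at $\mathbf x^{(k)}$ makes the LP incompatible for small $\rho$. An endless iteration therefore contains infinitely many null steps $(\eta_j,\mathbf z_j)$.

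We use Kelley's argument [9]. Let $M$ bound the dual norms of the subgradients on $X$. Since $(\eta_j,\mathbf z_j)$ satisfies the cuts at $\mathbf z_i$ for $i<j$,

$$\max\{h(\mathbf z_j),\,f(\mathbf z_j)-\eta_j\}\le(M+1)\min_{i<j}\|\mathbf z_j-\mathbf z_i\|\to0$$

by compactness of $X$. So for large $j$ the point $\mathbf z_j$ is acceptable to the filter, and also to $(h^{(k)},f^{(k)})$ if $h^{(k)}>0$. Its rejection must mean that $\Delta l\ge\delta h^{(k)}$ and $(1-\sigma_1)\Delta l<f(\mathbf z_j)-\eta_j$. Thus $\Delta l\to0$ and $h^{(k)}=0$. Lemma 2.1 now gives $v^{(k)}\le0$. □

## 3 Convergence analysis

Let $\varphi$ be a growth function and $\psi=\varphi^{-1}$. Then $\psi$ is concave, $\psi(t)\ge t$, and $r\le\psi(h)$. Call the index $k$ *regular* if

$$\theta v^{(k)}\ge2(r^{(k)}+\delta h^{(k)}),$$

and *irregular* otherwise. Lemma 3.1 shows that regular iterations make linear progress, while irregular iterates lie in a wedge of the $(h,f)$ plane. Lemma 3.2 bounds the number of separated points in that wedge. Theorem 3.3 applies this bound twice.

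**Lemma 3.1** *If $k$ is regular and iteration $k$ ends, then it is of f-type, $e^{(k)}=v^{(k)}$, and $v^{(k+1)}\le(1-\sigma_1\theta/2)v^{(k)}$. If $k$ is irregular, then $e^{(k)}\le R\,\psi(h^{(k)})$, where $R=2(1+\delta)/\theta$.*

**Proof.** If $k$ is regular, then $r^{(k)}\le\theta v^{(k)}/2\le\theta/2$. By Lemma 2.1, every LP with $\rho\ge\rho_0$ is compatible and has $\Delta l\ge\theta v^{(k)}/2+\delta h^{(k)}$. The first claim follows from Lemma 2.2(a).

If $k$ is irregular, then $-r^{(k)}\le v^{(k)}<2(r^{(k)}+\delta h^{(k)})/\theta$. The second claim follows from $h\le r\le\psi(h)$. □

Fix $0<\epsilon<1$ and put $t_i=\beta^{-i}\varphi(\epsilon/R)$ for $i\ge0$. By Lemma 3.1, each irregular iterate with $e>\epsilon$ lies in one of the *strips* $t_i\le h<t_{i+1}$. Measuring the room that entries occupy is the usual way to prove feasibility for a filter method, as in [1]. Here it is done inside the wedge.

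**Lemma 3.2** *Let $\alpha>0$, and let $\mathcal I$ be a set of irregular indices with $e^{(k)}>\epsilon$. Suppose that any two of these iterates in the same strip $i$ differ in $f$ by at least $\alpha t_i$. Then*

$$|\mathcal I|\le\frac2{1-\beta}\Big(1+\frac{2R}{\alpha\beta}\Big)J\Big(\frac\epsilon{2R}\Big).$$

**Proof.** Only strips with $t_i\le1$ are occupied. Put $\omega_i=\min\{1,\psi(t_i)\}$, so that $\omega_i\ge t_i$ for these strips. By Lemma 3.1 and the concavity of $\psi$, the iterates in strip $i$ have $|v|\le R\omega_i/\beta$. Their number is therefore at most $(1+2R/(\alpha\beta))\,\omega_i/t_i$. With $\epsilon'=\epsilon/R$, summing a geometric series gives

$$\sum_i\frac{\omega_i}{t_i}=\int_0^1\sum_{i:\,t_i>\varphi(u)}\frac1{t_i}\,du\le\frac1{1-\beta}\int_0^1\frac{du}{\max\{t_0,\varphi(u)\}}=\frac1{1-\beta}\Big(\frac{\epsilon'}{\varphi(\epsilon')}+J(\epsilon')\Big).$$

Finally, $\epsilon'/\varphi(\epsilon')\le2\int_{\epsilon'/2}^{\epsilon'}du/\varphi(u)$. □

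**Theorem 3.3** *Let A1 to A3 hold, and let $\varphi$ be a growth function for $(P)$. There is a constant $C$, depending only on $\beta,\gamma,\delta,\sigma_1,\rho_0$, such that for $0<\epsilon<1$:*

*(i) at most $C\,J(\epsilon/C)$ h-type iterations in the entire run have $e^{(k)}>\epsilon$;*

*(ii) $N(\epsilon)\le C\,J(\epsilon/C)^2$.*

*Moreover, one of the following holds: there is a last serious iterate, and it solves $(P)$; $e^{(k)}\to0$ along an infinite sequence consisting of all h-type iterations; or there are finitely many h-type iterations and $e^{(k)}\to0$ along the whole sequence.*

**Proof.** Write $\bar J=J(\epsilon/2R)$. Since $\varphi(t)\le t$ and $R\ge4$, we have $\bar J\ge\max\{1,\ln(1/\epsilon)\}$.

Every h-type index is irregular. Let $j<k$ be h-type indices of equal parity, with errors above $\epsilon$, in the same strip $i$. Then $h^{(k)}>\beta h^{(j)}$, so (2.2) gives $f^{(k)}\le f^{(j)}-\gamma t_i$. Lemma 3.2, applied to each parity, proves (i).

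Now consider a run of consecutive f-type iterations. The objective does not increase along it. By Lemma 3.1, at most $1+2\ln(1/\epsilon)/(\sigma_1\theta)$ of its regular indices have $e^{(k)}>\epsilon$. If $j<k$ are irregular indices of the run in the same strip $i$, then

$$f^{(k)}\le f^{(j+1)}\le f^{(j)}-\sigma_1\delta t_i.$$

By Lemma 3.2, the run contains $O(\bar J)$ indices with $e^{(k)}>\epsilon$ in all.

The iterations before $N(\epsilon)$ all end, by Lemma 2.2(b). They consist of $O(\bar J)$ h-type iterations and the runs that these separate. This proves (ii).

The three alternatives follow respectively from Lemma 2.2(b), from (i), and from the bound for a single run, since $\epsilon$ is arbitrary. □

## 4 Sharpness of the bounds

The proof of Theorem 3.3 allows the iterates to cross the whole wedge again after every filter entry. This section shows that the LP steps can really do so.

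We use the $\ell_\infty$ norm and reset the radius to $\rho_0=1/2$. Put

$$K=3/\beta,\qquad Q=2K,\qquad a=\max\{\delta,\gamma K\},\qquad \mu=\min\Big\{\frac1{4a},\frac1{12K}\Big\}.$$

Throughout the section, $\varphi$ is any convex function on $[0,\infty)$ with $\varphi(0)=0$, positive elsewhere, and with slope at most $\mu$.

### 4.1 The iterates

Let $S_i=Q^{-i}$ for $i\ge0$. Let $\chi$ be the piecewise linear interpolant of $\varphi$ at these nodes, with $\chi(0)=0$. It is convex, $\chi\ge\varphi$, and its right derivative $\chi'$ lies in $(0,\mu]$ on $(0,1)$. Define

$$\zeta(s)=s-\chi(s)/\chi'(s)\ge0,\qquad G(s)=s-a\chi(s).$$

Thus $\zeta(s)$ is the root of the tangent to $\chi$ at $s$, and $G$ is strictly increasing. From convexity, $Q>4$ and $a\mu\le1/4$ we obtain

$$\chi(S_i/2)\ge\tfrac13\varphi(S_i),\qquad \varphi(2Qs)\ge2Q\chi(s),\qquad \zeta(s)\le S_{i+1}\ \text{ if }S_{i+1}<s<S_i, \tag{4.1}$$

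$$G(s)\ge\tfrac34s,\qquad\chi(G(s))\ge\tfrac34\chi(s). \tag{4.2}$$

For each $i\ge1$, choose $M_i=\lceil S_i/(2a\varphi(S_i))\rceil$ numbers in $(S_i/2,S_i)$, with successive gaps strictly between $a\varphi(S_i)$ and $2a\varphi(S_i)$. This is possible because $(M_i-1)a\varphi(S_i)<S_i/2$. Call these numbers *block* $i$.

List the blocks in the order $i=1,2,\dots$, each in increasing order, as $u_1,u_2,\dots$. All $u_m$ are less than $1/6$. The conditions on each block are open and the orbits of $G$ are countable, so we may take the $u_m$ on pairwise disjoint orbits.

Let $\mathbf p_0,\dots,\mathbf p_3$ be $(1,0),(0,1),(-1,0),(0,-1)$, and let $\mathbf p_4=\mathbf p_3$, $\mathbf p_5=\mathbf p_0$. Define six pairs of functions by

| $i$ | $0,1,2,3$ | $4$ | $5$ |
|---|---|---|---|
| $f_i(s)$ | $-s$ | $-s$ | $\frac14-s$ |
| $c_i(s)$ | $\chi(s)$ | $K\chi(s)$ | $\mu s$ |

Write points of $\mathbb R^{15}$ as $(\mathbf p,\boldsymbol\lambda,\mathbf y,z)\in\mathbb R^2\times\mathbb R^6\times\mathbb R^6\times\mathbb R$. Let $X$ be the convex hull of the six segments

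$$E_i=\{\mathbf q_i(s)\mid0\le s\le\tfrac14\},\qquad\mathbf q_i(s)=(\tfrac12\mathbf p_i,\ \tfrac12\mathbf e_i,\ s\mathbf e_i,\ f_i(s)),$$

where the $\mathbf e_i$ are unit vectors. Then $X$ has diameter 1. Affine functions can be prescribed independently on the segments: the restrictions $\alpha_i+\alpha_i's$ are realized by

$$\textstyle\sum_i(2\alpha_i\lambda_i+\alpha'_iy_i). \tag{4.3}$$

The intended iterates $\mathbf x^{(1)},\mathbf x^{(2)},\dots$ come in *sweeps*. Let $n_m$ be the least integer with $n_m\ge\max\{m,6\}$ and $n_m\equiv2\pmod4$, so that $m\le n_m\le m+5$. Sweep $m$ consists, in this order, of

- $n_m$ *climbing points*, with parameters $s=G^{n_m}(u_m),\dots,G(u_m)$, where the point with overall index $k$ lies on $E_{k\bmod4}$;
- the *entry point* $\mathbf q_4(u_m)$;
- the *landing point* $\mathbf q_5(\chi(u_m)/\mu)$.

Let $s_k$ denote the parameter of $\mathbf x^{(k)}$. The points are all distinct. Every sweep has length divisible by 4, so the $\mathbf p$-part of $\mathbf x^{(k)}$ is always $\frac12\mathbf p_{k\bmod4}$. In particular, any three consecutive points lie on different segments. Consecutive points are at distance $1/2$.

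A landing point has $s\le u_m$. The sweep after it starts no higher than $u_m$:

$$G^{n_{m+1}}(u_{m+1})\le u_m. \tag{4.4}$$

This is clear if $u_{m+1}$ starts a new block. If both numbers are in block $i$, each application of $G$ above $u_m$ subtracts at least $a\varphi(S_i)/3$, by (4.1). Six applications then cover the gap.

### 4.2 The cuts

Attach three numbers to each index $k$. The last of them, $\nu_k$, will be minus the optimal value of the $k$th LP.

| $\mathbf x^{(k)}$ | $w_k$ | $b_k$ | $\nu_k$ |
|---|---|---|---|
| climbing | $\chi'(s_k)$ | $\zeta(s_k)$ | $s_{k+1}$ |
| entry | $\chi'(s_k)$ | $K\zeta(s_k)$ | $s_k$ |
| landing | $\chi'(s_{k+1}/2)$ | $s_{k+1}/2$ | $s_{k+1}$ |

In every case $s_{k+1}\le\nu_k$. Also, by convexity,

$$w_k(s-b_k)\le\chi(s)\le c_i(s)\qquad\text{for all }i\text{ and }0\le s\le\tfrac14. \tag{4.5}$$

**Lemma 4.1** *There are $\pi_k,\xi_k>0$ such that $\max\{0,\nu_{k+1}-\nu_k\}+2\xi_k<\pi_k<\nu_k-b_k$.*

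**Proof.** We must show that $\max\{0,\nu_{k+1}-\nu_k\}<\nu_k-b_k$.

*Case 1: climbing.* Here $\nu_k-b_k>s_k-\zeta(s_k)\ge4a\chi(s_k)$. The difference $\nu_{k+1}-\nu_k$ is either $0$ or $a\chi(s_{k+2})$, and the latter is at most $\frac{16}9a\chi(s_k)$ by (4.2).

*Case 2: entry in block $i$.* By (4.1), $b_k\le KS_{i+1}=S_i/2<\nu_k$. By (4.4), $\nu_{k+1}\le\nu_k$.

*Case 3: landing.* Here $\nu_k-b_k=s_{k+1}/2$, while $\nu_{k+1}-\nu_k\le s_{k+1}/3$ by (4.2). □

We now define affine functions $\hat f_k$ and $\hat c_k$ through (4.3). On the segment $E_i$ containing $\mathbf x^{(k)}$, let $\hat f_k=f_i$, and let $\hat c_k$ be the right tangent to $c_i$ at $s_k$. On each other segment let

$$\hat c_k=w_k(s-A),\qquad\hat f_k=-B-(s-A),$$

with $(A,B)$ given by the following table.

| segment | $(A,B)$ |
|---|---|
| that of $\mathbf x^{(k+1)}$ | $(s_{k+1},\ \nu_k)$ |
| that of $\mathbf x^{(k+2)}$, if $\mathbf x^{(k)}$ is not an entry point | $(s_{k+2}+\xi_k,\ \nu_{k+1}+2\xi_k)$ |
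| that of $\mathbf x^{(k+2)}$, if $\mathbf x^{(k)}$ is an entry point | $(\nu_k+\xi_k,\ \nu_k+2\xi_k)$ |
| the remaining three | $(b_k,\ b_k)$ |

Finally, define on $\mathbb R^{15}$

$$f=\max\Big\{z,\ \sup_k\hat f_k\Big\},\qquad c=\max\Big\{\varphi\big(\max\{0,\textstyle\sum_iy_i\}\big),\ \displaystyle\sup_k\hat c_k\Big\}.$$

**Lemma 4.2** *This problem satisfies A1 to A3, has growth function $\varphi$, and has $f^*=0$. The functions $\hat f_k,\hat c_k$ are valid cuts at $\mathbf x^{(k)}$. If $\mathbf x^{(k)}\in E_i$, then $f^{(k)}=f_i(s_k)$ and $h^{(k)}=c_i(s_k)$.*

**Proof.** In every row of the table, $0\le A\le B<\nu_k+\pi_k<1/3$. Since $A\le B$, we have $\hat f_k\le f_i$ on each $E_i$. Moreover $A\ge b_k$, except possibly on $E_5$. So $\hat c_k\le c_i$ on each $E_i$, by (4.5), or on $E_5$ because $w_k\le\mu$ and $A\ge0$. Both inequalities are equalities at $\mathbf x^{(k)}$. This proves the claims about cuts and function values, and shows that $f=z$ on $X$.

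The coefficients of all the cuts are uniformly bounded, so $f$ and $c$ are finite and convex. For $\hat c_k$ we have $|\alpha_i|\le K\mu/2$ and $|\alpha_i'|\le K\mu$ in (4.3). Hence $c$ has Lipschitz constant at most $12K\mu\le1$.

We have $c(\mathbf q_i(0))=0$ for all $i$, and $c>0$ when $\sum y_i>0$. So $\Omega$ is the convex hull of the $\mathbf q_i(0)$, and $f^*=0$. Any $\mathbf x\in X$ is a convex combination of one point from each segment. Setting their six parameters to zero moves $\mathbf x$ into $\Omega$, through a distance $\sum y_i$. This gives (1.1). □

The points $\mathbf x^{(k)}$ are distinct, so we may let the oracle return $\hat f_k,\hat c_k$ at $\mathbf x^{(k)}$.

### 4.3 The run

**Lemma 4.3** *Start the algorithm at $\mathbf x^{(1)}$. After each serious step, discard the cuts that were strictly slack at the LP solution. Then every LP has a unique solution, every trial point is accepted, and the iterates are those of Section 4.1. The h-type iterations are exactly those at entry points.*

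**Proof.** Suppose inductively that the bundles hold the cuts at $\mathbf x^{(k)}$ and, if $k>1$, those at $\mathbf x^{(k-1)}$.

*The LP.* By the table in Section 4.2 and (4.4),

$$\hat c_k(\mathbf x^{(k+1)})=0,\quad\hat f_k(\mathbf x^{(k+1)})=-\nu_k,\quad\hat c_{k-1}(\mathbf x^{(k+1)})<0,\quad\hat f_{k-1}(\mathbf x^{(k+1)})<-\nu_k.$$

So $(-\nu_k,\mathbf x^{(k+1)})$ is feasible in the LP, with the new cuts active and the old ones slack.

To prove optimality, let $T=-2\,\mathbf p_{k\bmod4}^T\mathbf p$. The trust region implies $T\le0$. Also $T\ge-1$ on $X$, $T=0$ on the segment of $\mathbf x^{(k+1)}$, and $T=1$ on the segment of $\mathbf x^{(k+2)}$. Every feasible point of the LP satisfies

$$\eta\ge\Lambda(\mathbf x),\qquad\text{where }\ \Lambda=\hat f_k+\hat c_k/w_k+\pi_kT.$$

On the segment of $\mathbf x^{(k+1)}$ we have $\Lambda=-\nu_k$. On that of $\mathbf x^{(k+2)}$ we have $\Lambda=-B+\pi_k>-\nu_k$, by Lemma 4.1.

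On the segment of $\mathbf x^{(k)}$, the function $\hat f_k+\hat c_k/w_k$ equals

$$-\zeta(s_k),\qquad(K-1)s-K\zeta(s_k),\qquad\tfrac14-s+\mu s/w_k$$

for a climbing, entry or landing point respectively. Each of these is at least $-b_k$. On the remaining three segments the function equals $-b_k$. Thus $\Lambda\ge-b_k-\pi_k>-\nu_k$ on these four segments.

Since $\Lambda$ is affine, a feasible point with $\eta\le-\nu_k$ must lie on the segment of $\mathbf x^{(k+1)}$. There $\hat c_k\le0$ gives $s\le s_{k+1}$, and $\hat f_k\le-\nu_k$ gives $s\ge s_{k+1}$. So $(-\nu_k,\mathbf x^{(k+1)})$ is the unique solution.

*The type of step.* At a climbing point,

$$\Delta f=\Delta l=a\chi(s_{k+1})\ge\max\{\delta h^{(k)},\gamma h^{(k+1)}\}.$$

At a landing point, $\Delta f=\Delta l>1/12$, while $\delta h^{(k)}$ and $\gamma h^{(k+1)}$ are at most $a\mu/6\le1/24$. These steps therefore pass the f-type tests. At an entry point, $\Delta l=0<\delta h^{(k)}$.

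*The filter.* The entries are the pairs $(K\chi(u_m),-u_m)$. Let $u_m$ belong to block $i$. By (4.1), the climbing and landing points of sweep $m$ have

$$h\le\varphi(S_i)\le\beta K\chi(S_i/2).$$

So they are acceptable to every entry from blocks $1,\dots,i$, including that of sweep $m$.

Now compare the entry point of sweep $m$ with an earlier entry $l$. If $u_l$ is in an earlier block, then $u_m\le2u_l/Q\le\beta u_l$, and so $\chi(u_m)\le\beta\chi(u_l)$. If $u_l$ is in block $i$, then $u_m-u_l>a\varphi(S_i)\ge\gamma K\chi(u_m)$. In both cases (2.1) holds. □

The proof also shows that each iterate is acceptable to the pair of its predecessor. Requiring this at every step would not change the run.

**Theorem 4.4** *There is a constant $C$, depending only on $\beta,\gamma,\delta$, with the following property. For every $\varphi$ of slope at most $\mu$, the run in Lemma 4.3 satisfies*

$$N(\epsilon)\ge J(C\epsilon)^2/C\qquad\text{for all }0<\epsilon<1/12.$$

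*When $\mathbf x^{(N(\epsilon))}$ is reached, the filter holds at least $J(C\epsilon)/C-1$ entries, none of which dominates another.*

**Proof.** Let $\mathbf x^{(N(\epsilon))}$ belong to sweep $m$, with $u_m$ in block $i$. Then $N(\epsilon)\ge1+\sum_{l<m}(l+2)\ge m^2/2$. The filter holds $m-1$ entries, and none is dominated because $\chi$ is strictly increasing. It remains to show that $J(2Q\epsilon)=O(m)$.

Landing points have $e>1/12$, and the other points have $e\ge s_k$. Hence $G^{n_m}(u_m)\le\epsilon$. By (4.2), the integral of $1/\chi$ over any interval $[G(s),s]$ is at most $4a/3$. If $\epsilon<u_m$, then (4.1) gives

$$\int_{2Q\epsilon}^{2Qu_m}\frac{dt}{\varphi(t)}\le\int_\epsilon^{u_m}\frac{ds}{\chi(s)}\le\frac{4a}3(m+5).$$

Next, $2Qu_m>S_{i-1}$, and $t/\varphi(t)$ is nonincreasing. Therefore

$$J(2Qu_m)\le\sum_{l=1}^{i-1}\frac{S_l}{\varphi(S_l)}\ln Q\le2a\ln Q\sum_{l=1}^{i-1}M_l\le2a(m-1)\ln Q.$$

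If $\epsilon\ge u_m$, the second estimate suffices. Otherwise we add the two. □

**Corollary 4.5** *For every $\kappa\ge1/\mu$, there is a problem in $\mathbb R^{15}$ that satisfies A1 to A3 and Slater's condition and has growth function $t/\kappa$, on which the algorithm as run in Lemma 4.3 gives*

$$N(\epsilon)\ge\frac{\kappa^2}C\ln^2\frac1{C\epsilon}\qquad\text{for all }0<\epsilon<1/C.$$

*Here $C$ depends only on $\beta,\gamma,\delta$. The serious iterates have a limit point that is not an NSFJ point.*

**Proof.** Take $\varphi(t)=t/\kappa$, so that every $c_i$ is linear and $w_k=1/\kappa$. Add the vertex $\mathbf q_6=(\mathbf0,\mathbf0,\mathbf0,\frac14)$ to $X$. Adding multiples of $1-2\sum\lambda_i$ to the cuts leaves them unchanged on the segments. We can therefore arrange that $\hat f_k(\mathbf q_6)=1/4$ and $\hat c_k(\mathbf q_6)=-1/(4\kappa)$.

Let $\bar c$ be the affine function of the same form that equals $c_i$ on $E_i$ and $-1/(4\kappa)$ at $\mathbf q_6$. Define $f$ as before, and put $c=\max\{\bar c,\sup_k\hat c_k\}$. The coefficient bounds in Lemma 4.2 still hold. On $X$ we have $f=z$ and $c=\bar c$, and $\mathbf q_6$ is a Slater point.

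Since $f+\kappa c\ge0$ at every vertex, $f^*=0$. Reducing the segment parameters of an infeasible point lowers $c$ by at least $1/\kappa$ per unit of distance, until $\Omega$ is reached. So (1.1) holds. Finally, $\Lambda(\mathbf q_6)=0>-\nu_k$. The run is thus unchanged, and the proof of Theorem 4.4 applies.

The landing points converge to $\mathbf q_5(0)$, where $f=1/4$ and $c=0$. The point $\frac12(\mathbf q_0(0)+\mathbf q_6)$ has $f=1/8$ and $c<0$. By convexity, the direction towards it makes a negative product with every subgradient of $f$ and of $c$ at $\mathbf q_5(0)$. So $\mathbf q_5(0)$ is not an NSFJ point. □

Thus the restriction to a subsequence, both in Theorem 3.3 and in [5, Theorem 4.6], cannot be removed when inactive cuts are discarded.

### 4.4 Retaining all cuts

In the next example no cut is discarded. The constraint does not even affect the optimal value, so every penalty parameter is exact.

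**Theorem 4.6** *Let $\varphi$ have slope at most $\mu$, and let $0<\epsilon\le1/20$. There is a problem satisfying A1 to A3, with growth function $\varphi$ and dimension depending on $\varphi$ and $\epsilon$, such that $f$ and $c$ are affine on $X$ and $\min_Xf=f^*$. From a suitable starting point, with all cuts retained, more than*

$$\Big(\frac\epsilon{2a\,\varphi(10\epsilon)}\Big)^2$$

*initial serious iterates all have $f-f^*>\epsilon$.*

**Proof.** Put $S=5\epsilon$, $H=\varphi(2S)$ and $m=\lfloor S/(2aH)\rfloor$. Since $S/(2aH)\ge1$, we have $m\ge S/(4aH)$. For $l=1,\dots,m$ in turn, list the pairs

$$(S,H),\ (S+aH,H),\ \dots,\ (S+(l-1)aH,H),\ (S+laH,KH).$$

Call the whole list $(s_k,h_k)$, $k=1,\dots,M$, where $M=m(m+3)/2$. Then $S\le s_k\le3S/2$ and $\varphi(s_k)\le h_k\le s_k$.

Let $\mathbf o_k\in\mathbb R^M$ have $j$th component $\frac12\min\{|j-k|,2\}$. In coordinates $(\mathbf p,\mathbf y,t,z)\in\mathbb R^{2M+2}$, let $X$ be the convex hull of

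$$\mathbf x^{(k)}=(\mathbf o_k,s_k\mathbf e_k,h_k,-s_k),\qquad\bar{\mathbf x}^{(k)}=(\mathbf o_k,\mathbf0,0,0),\qquad\mathbf x^*=(\mathbf1,\mathbf0,0,-\tfrac74S).$$

Put $f=z$ and $c=\max\{t,\max_kh_ky_k/s_k\}$. Then A1 to A3 hold, $c=t$ on $X$, and the feasible point $\mathbf x^*$ minimizes $f$ over $X$. Replacing each $\mathbf x^{(k)}$ by $\bar{\mathbf x}^{(k)}$ in a convex combination, and using the convexity of $\varphi$, gives (1.1). Also $f^{(k)}-f^*\ge S/4>\epsilon$.

At $\mathbf x^{(k)}$, let the oracle return the cut $h_ky_k/s_k$ for $c$. In the LP at $\mathbf x^{(k)}$, $k<M$, the cuts force zero weight on $\mathbf x^{(1)},\dots,\mathbf x^{(k)}$. The trust region gives $p_k\le1/2$, so

$$\eta\ge z+\tfrac78S\,(2p_k-1).$$

The right side equals $-s_{k+1}\le-S$ at $\mathbf x^{(k+1)}$, and it is at least $-7S/8$ at every other permitted vertex. Since $\mathbf x^{(k+1)}$ is feasible in the LP, it is the unique solution.

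A step from a point with $h=H$ has $\Delta f=\Delta l=aH\ge\max\{\delta H,\gamma KH\}$, so it passes the f-type tests. A step from a point with $h=KH$ has $\Delta l<0$. Points with $h=H$ are acceptable to all entries because $H\le\beta KH$. Each point with $h=KH$ improves on all earlier entries by at least $aH\ge\gamma KH$.

Hence the algorithm visits all $M$ points, and $M>m^2/2\ge S^2/(32a^2H^2)$. □

If $\varphi$ is a small multiple of $t^p$ on $[0,1]$, with $p>1$, this bound has order $\epsilon^{2-2p}$ and matches Theorem 3.3. For other $\varphi$ we do not claim that $J^2$ is attained when all cuts are kept.

## 5 A safeguard

The examples exploit serious steps whose constraint violation never has to fall at a prescribed rate. A shrinking bound on the violation, as in funnel methods [7], prevents this. Tying the removal of cuts to a tolerance is a classical device [4].

Put $U_k=(1-\theta/2)^{k-1}$, and modify iteration $k$ as follows.

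- A trial point is accepted only if, in addition, $\max\{h^+,f^+-\eta\}\le U_{k+1}$.
- Every rejected trial point gives a null step.
- The restoration phase must return a point with $h\le U_{k+1}$.

No knowledge of $\varphi$ or of a penalty parameter is needed. Lemma 2.2(b) still holds, because its proof shows that the new test is eventually passed.

**Theorem 5.1** *Let A1 to A3 hold, and let $\varphi$ be a growth function for $(P)$. Every serious iterate of the modified algorithm satisfies $e^{(k)}\le(4/\theta)\,\psi(U_k)$. Hence every limit point of these iterates solves $(P)$, and for $0<\epsilon<1$*

$$N(\epsilon)\le2+\frac2\theta\ln\frac1{\varphi(\theta\epsilon/4)}.$$

**Proof.** Since $h^{(k)}\le U_k$, we have $-v^{(k)}\le r^{(k)}\le\psi(U_k)$. It remains to prove $v^{(k)}\le(4/\theta)\psi(U_k)$, which is clear for $k=1$. We argue by induction, noting that concavity gives $\psi(U_{k+1})\ge(1-\theta/2)\psi(U_k)$.

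*Case 1: $\psi(U_k)>\theta$.* Then $(4/\theta)\psi(U_{k+1})\ge3>v^{(k+1)}$.

*Case 2: $\psi(U_k)\le\theta$.* The radius is never below $\rho_0$, so Lemma 2.1 applies to every LP of iteration $k$, and no restoration occurs. The new test gives

$$v^{(k+1)}\le v^{(k)}-\Delta l+U_{k+1}\le(1-\theta)v^{(k)}+2\psi(U_k)\le\frac4\theta\Big(1-\frac\theta2\Big)\psi(U_k)\le\frac4\theta\psi(U_{k+1}).$$

The remaining claims follow from $U_k\le\exp(-\theta(k-1)/2)$ and Lemma 2.2(b). □

The two orders $\kappa^2\log^2(1/\epsilon)$ and $\epsilon^{2-2p}$ of Section 1 thus become $\log(\kappa/\epsilon)$ and $\log(1/\epsilon)$. Before accuracy $\epsilon$ is reached, the tolerance $U_k$ exceeds $\varphi(\theta\epsilon/4)$. This has the same form as the bound $\tau>\varphi(\epsilon/R)$ that Lemma 3.1 gives for the original method. Theorem 5.1 counts serious steps only, and we make no claim about the number of null steps that the safeguard adds.
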